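\documentclass[english,pre,10pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{babel}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{How far a linear change of variables can improve belief propagation on polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Font-Clos, Massucci and P\'erez Castillo observed that a linear change of variables can remove the loops that spoil the cavity method for polytopes, and left open which transformation to choose. We determine how much can be gained in the worst case. Over polytopes in $\R^N$ with at most $M$ facets, the largest error per dimension of the logarithm of the Bethe volume, in the best linear coordinates, is $\frac12\log\min\{N,\log(4M/N)\}+O(1)$. John's position achieves this bound. The lower bound comes from a polytope with $4dN$ facets whose degrees are bounded in terms of $d$ alone. For large $d$ and $N\geq\log d$, and in every system of linear coordinates, every solution of the cavity equations underestimates its volume by a factor of at least $(c\sqrt{\log d})^N$. In every log-concave solution, most single-site marginals are too narrow by at least a constant times $\sqrt{\log d}$. The volume bound persists if up to $N/\log d$ variables, and up to $\sqrt d$ inequalities, may be merged into one node, with the example adapted to the node size. A second, dense, example shows that for $d\leq N$ it also persists with $O(N)$ auxiliary linear variables.
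\end{abstract}

\maketitle

\section{Introduction}
The fluxes of a metabolic network, the scales of operation of a linear economy and the couplings of a perceptron are all described by systems of the form
\begin{equation}
\bm\xi^\mu\cdot\bm x\leq\gamma^\mu\,,\qquad \mu=1,\ldots,M\,,\qquad \bm x\in\R^N\,.
\label{eq:ineq}
\end{equation}
One would like to know the volume $V$ of the polytope of solutions and the marginals of the uniform measure on it. The cavity method estimates both \cite{BMP,FMP}, and the weighted algorithm of Font-Clos, Massucci and P\'erez Castillo \cite{FMP} solves the cavity equations without assuming a parametric form for the messages. Apart from sampling noise, the error that remains is that of the Bethe approximation, and it is caused by loops.

Section VI\,A of \cite{FMP} proposes a remedy. The polytope does not depend on the choice of coordinates, but its factor graph does, and the authors give a loopy system in three variables that a linear map turns into a tree. They leave open when this is possible and which transformations are best. An exact tree is more than one needs: any coordinates in which the Bethe approximation is accurate would do.

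Here we find the limit of this remedy. Let $V_B(T)$ be the Bethe estimate of $V$ in the coordinates $\bm x=T\bm y$, defined in section \ref{sect:MD} by maximising the Bethe entropy. We prove that, uniformly in $M>N\geq2$,
\begin{equation}
\sup_{\substack{\text{polytopes in }\R^N\\ \text{with at most }M\text{ facets}}}\ \inf_{T\in GL_N(\R)}\ \frac1N\left|\log\frac{V_B(T)}{V}\right|=\frac12\log L+O(1)\,,\qquad L=\min\left\{N,\log\frac{4M}{N}\right\}.
\label{eq:main}
\end{equation}
Thus no change of coordinates, however costly to find, guarantees the volume to within $C^N$ for an absolute constant $C$. The best guarantee is $(C\sqrt L)^N$, and it is obtained by making the largest inscribed ellipsoid a ball. The polytope that gives the lower bound is diluted and has no redundant inequality. We show that the single-site marginals fail on it as well.

Earlier work falls into two groups. (i) For a fixed factorisation, the Bethe approximation has been compared with the truth for permanents \cite{Gurvits,AR,DJ}, log-supermodular models \cite{Ruozzi} and models built from stable polynomials \cite{SV}. (ii) Changes of representation have been studied for codes, where cycle-free Tanner graphs are known to give poor codes \cite{ETV}, and for naive mean field, where rotations have been proposed as an improvement \cite{CL,SWG}. Showing that loops cannot be removed does not show that they cause an error. We know of no earlier lower bound on the error of the Bethe approximation for polytopes that holds in all coordinates. There are also deterministic volume estimates of other kinds \cite{BR,GLS}, to which our bounds do not apply.

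The closest precedent for our construction is in convex geometry, where spaces of Kashin's type \cite{Kashin} are used to obtain bodies that are far from unconditional and contain no large parallelotope \cite{FJ,BallGL}. An inscribed parallelotope is a product measure that satisfies every inequality. The Bethe approximation has much more freedom, because each inequality may couple the variables in its own way. Our main task is to control these couplings.

The plan is the following. Section \ref{sect:MD} defines the Bethe volume, and section \ref{sect:one} studies a single inequality. Section \ref{sect:vol} contains the construction and the lower bound in \eqref{eq:main}. Section \ref{sect:marg} treats the marginals, section \ref{sect:john} the upper bound, and section \ref{sect:aux} auxiliary variables. Section \ref{sect:con} lists what remains open. The published results that we use are stated in appendix \ref{app:tools} and labelled (A1)--(A7).

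\section{Model Definitions}
\label{sect:MD}
Let $\cP$ be the solution set of \eqref{eq:ineq}, with all $\bm\xi^\mu\neq0$. We assume that it is bounded and has non-empty interior. Bounds on single variables are counted among the inequalities. We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy, $\KL$ for relative entropy, and $c,C$ for positive absolute constants that may change from line to line.

In the coordinates $\bm x=T\bm y$ the inequalities read $\bm a^\mu\cdot\bm y\leq\gamma^\mu$, with $\bm a^\mu=T^{\sf T}\bm\xi^\mu$. We write $i\in\partial\mu$ and $\mu\in\partial i$ when $a_i^\mu\neq0$. Given a bounded box $\prod_iD_i$ containing $T^{-1}\cP$, the cavity equations of \cite{FMP} are
\begin{equation}
P_i^{(\nu)}(y)\propto \bm 1_{D_i}(y)\prod_{\mu\in\partial i\setminus\nu}m_\mu^{(i)}(y)\,,\qquad
m_\mu^{(i)}(y)=\Prob\Big(a_i^\mu y+\sum_{\ell\in\partial\mu\setminus i}a_\ell^\mu Y_\ell\leq\gamma^\mu\Big)\,,
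\label{eq:cavity}
\end{equation}
where the $Y_\ell$ are independent with densities $P_\ell^{(\mu)}$. We call a solution \emph{log-concave} if all the $P_i^{(\nu)}$ are log-concave. By (A6), this is the case for any solution reached by iterating \eqref{eq:cavity} from flat messages.

A family of \emph{beliefs} consists of compactly supported densities $b_i$ of finite entropy and, for each $\mu$, a probability measure $b_\mu$ on $\{\bm a^\mu\cdot\bm y\leq\gamma^\mu\}$ whose marginals are the $b_i$. Its Bethe entropy \cite{YFW}, including the Jacobian, is
\begin{equation}
S=\log|\det T|+\sum_ih(b_i)-\sum_\mu\tau_\mu\,,\qquad \tau_\mu=\KL\Big(b_\mu\,\Big\|\,\bigotimes_ib_i\Big)\,.
\label{eq:bethe}
\end{equation}
We only consider beliefs with all $\tau_\mu$ finite. The \emph{Bethe volume} is $V_B(T)=\sup e^S$, the supremum being over all beliefs. Adding a redundant inequality can only lower it.

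A solution of \eqref{eq:cavity}, with non-zero normalising constants, gives the beliefs
\begin{equation}
b_i\propto\bm 1_{D_i}\prod_{\mu\in\partial i}m_\mu^{(i)}\,,\qquad
b_\mu=\frac{1}{z_\mu}\Theta(\gamma^\mu-\bm a^\mu\cdot\bm y)\prod_{i\in\partial\mu}P_i^{(\mu)}(y_i)\prod_{i\notin\partial\mu}b_i(y_i)\,,
\label{eq:beliefs}
\end{equation}
where $\Theta$ is the step function. The $b_i$ are the cavity estimates of the marginals, and $e^S$ is the cavity estimate of the volume. An upper bound on $V_B(T)$ therefore applies to every solution.

We shall also allow the coordinates $\bm y$ to be partitioned into \emph{nodes} of at most $s$ coordinates each. Then $i$ labels a node, $b_i$ is a joint density for its coordinates, $a_i^\mu$ is the corresponding part of $\bm a^\mu$, and \eqref{eq:bethe} keeps its form. Unless we say otherwise, $s=1$.

\section{What a single inequality imposes on the beliefs}
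\label{sect:one}
Two simple cases show what to expect. Let $W_i$ be independent, centred and of width $w_i$, and ask that $\sum_iW_i\leq1$ fail with probability at most $e^{-\lambda}$. A few bounded variables achieve this if $\sum_iw_i\lesssim1$. Many small ones have a Gaussian sum and need $\sum_iw_i^2\lesssim1/\lambda$. For sums of random signs these are the only two mechanisms \cite{MS}. Part (b) below proves the same for arbitrary beliefs, with the width measured by the entropy. Part (a) is an entropy power inequality for dependent variables, which follows from Ball's method for sections of the cube \cite{BallCube}; see \cite{AC,MMR} for other inequalities of this kind.

\begin{lemma}
\label{lem:one}
Let $W_1,\ldots,W_k$ be bounded real random variables of finite entropy, with $\sum_iW_i\leq\gamma$ almost surely. Put $w_i=e^{h(W_i)}$ and $r=\gamma-\E\sum_iW_i$. Let $\tau<\infty$ be the relative entropy of their joint law with respect to the product of its marginals.
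\begin{enumerate}
\item[(a)] We have $|\bm w|\leq e^{3/2}\,r\,e^{\tau}$.
\item[(b)] If $r\leq2$, $\lambda\geq1$ and $\tau\leq e^{-150\lambda}$, then $\sum_i\min\{\lambda w_i^2,w_i\}\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\gamma=0$. Note that $r>0$, since the joint law has a density.

(a) Let $\bm\theta\in\R^k$, $k\geq2$, be a unit vector with no zero entry, and put $c_i=1-\theta_i^2$. The projections of the coordinate vectors onto $\bm\theta^\perp$ have squared lengths $c_i$ and decompose the identity of $\bm\theta^\perp$. So (A1) gives, for all densities $f_i$ and all $t$,
\begin{equation}
\int_{\bm\theta\cdot\bm v=t}\prod_if_i(v_i)^{c_i}\leq\prod_ic_i^{-c_i/2}\leq\prod_ie^{(1-c_i)/2}=\sqrt e\,,
\label{eq:hyperplane}
\end{equation}
where the integral is with respect to surface measure.

Take $\bm\theta=\bm w/|\bm w|$. Let $f_i$ be the density of $W_i/\theta_i$, whose entropy is $\log|\bm w|$. The function
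\[
\Phi(\bm v)=r^{-1}e^{\bm\theta\cdot\bm v/r}\,\Theta(-\bm\theta\cdot\bm v)\prod_if_i(v_i)^{c_i}
\]
has integral at most $\sqrt e$. This also holds for $k=1$, with the product omitted. Gibbs' inequality for the vector $(W_i/\theta_i)_i$ now reads
\[
k\log|\bm w|-\tau\leq\tfrac12+1+\log r+(k-1)\log|\bm w|\,,
\]
which is (a).

(b) Put $\phi(t)=\lambda^{-1}\log\cosh(\lambda t)$. This function is even and convex, and $\frac13\min\{\lambda t^2,|t|\}\leq\phi(t)\leq|t|$. Let all the variables $X_i,X_i'$ be independent, with $X_i$ and $X_i'$ distributed as $W_i$. Put $\Delta_i=|X_i-X_i'|$.

\emph{Step 1: $\sum_i\phi(\Delta_i)\leq65$ with probability at least $1/2$.} The joint law of the $W_i$ lives on a half-space, so $\tau\geq-\log\Prob(\sum_iX_i\leq0)\geq\Prob(\sum_iX_i>0)$. By the inequalities of Markov and Pinsker,
\[
\Prob\Big(\sum_iX_i<-32\Big)\leq\frac1{16}+\sqrt{\tau/2}\leq\frac18\,.
\]
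Condition on the unordered pairs $\{X_i,X_i'\}$. Then $\sum_iX_i=\frac12\sum_i(X_i+X_i')+\frac12Z$, where $Z=\sum_i\epsilon_i\Delta_i$ and the $\epsilon_i$ are independent uniform signs. With probability at least $3/4$ the first term is at least $-32$. With probability at least $3/4$ the conditional probability of $\sum_iX_i>0$ is at most $4\tau$. When both happen, $\Prob_\epsilon(Z>64)\leq4\tau$.

Suppose that in addition $\sum_i\phi(\Delta_i)>65$. Then $\E_\epsilon e^{uZ}=e^{65\lambda}$ for some $u\in(0,\lambda)$. Since $\cosh2t\leq\cosh^4t$, we have $\E_\epsilon e^{2uZ}\leq(\E_\epsilon e^{uZ})^4$. The Paley--Zygmund inequality gives
\[
\Prob_\epsilon(Z>64)\geq\Prob_\epsilon\big(e^{uZ}\geq\tfrac12e^{65\lambda}\big)\geq\tfrac14e^{-130\lambda}>4\tau\,,
\]
a contradiction.

\emph{Step 2: fractional parts.} By Step 1, $\prod_i\E e^{-\phi(\Delta_i)}\geq\frac12e^{-65}$. As $1-e^{-t}\geq\frac12\min\{t,1\}$ for $t\geq0$, it follows that $\sum_i\E\min\{\phi(\Delta_i),1\}\leq132$. We can therefore fix values $x_i$ of the $X_i'$ such that $\sum_i\E\min\{\phi(W_i-x_i),1\}\leq132$. Write
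\[
W_i-x_i=n_i+F_i\,,\qquad n_i=\lfloor W_i-x_i+\tfrac12\rfloor\,.
\]
Since $|F_i|\leq\min\{|W_i-x_i|,\frac12\}$, Jensen's inequality gives $\sum_i\phi(\E|F_i|)\leq132$.

\emph{Step 3: integer parts.} The integer $n_i'=\lfloor-\sum_{\ell\neq i}W_\ell-x_i+\frac12\rfloor$ is a function of the other variables. The difference $n_i'-n_i$ is a non-negative integer of mean at most $r+1\leq3$, so its Shannon entropy is less than $3$. The mutual information between $W_i$ and the other variables is at most $\tau$. Hence the Shannon entropy of $n_i$ is at most $\tau+3\leq4$, and
\[
h(W_i)\leq4+h(F_i)\leq4+\log(2e\,\E|F_i|)\,.
\]
Thus $w_i\leq2e^5\,\E|F_i|$, and Step 2 finishes the proof.
\end{proof}

\section{A diluted polytope with no good coordinates}
\label{sect:vol}
\subsection{Polytopes built from a matrix and a graph}
Let $G$ be a $kN\times N$ matrix of rank $N$, with rows $\bm g_j$. Let $\Gamma$ be a $d$-regular multigraph without self-loops whose vertices are these rows. For each edge $(j,l)$ choose an angle $\varphi\in[\pi/6,\pi/3]$ and impose the four inequalities
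\begin{equation}
\pm\cos\varphi\ \bm g_j\cdot\bm x\ \pm\ \sin\varphi\ \bm g_l\cdot\bm x\leq1\,.
\label{eq:edge}
\end{equation}
There are $M=2kdN$ inequalities in all. The resulting polytope satisfies
\begin{equation}
\{\|G\bm x\|_\infty\leq2^{-1/2}\}\subseteq\cP\subseteq\{\|G\bm x\|_\infty\leq2\}\,,\qquad V\geq2^{N/2}\det(G^{\sf T}G)^{-1/2}\,,
\label{eq:truevol}
\end{equation}
where the bound on $V$ follows from (A4).

From now on $d$ is even and at least a large absolute constant $d_0$. We put
\[
\lambda=\frac{\log d}{600}\geq1\,,\qquad\text{so that}\qquad e^{-150\lambda}=d^{-1/4}\,.
\]
Fix $T$, a partition into nodes and a family of beliefs. A change of basis inside a node affects neither the $\tau_\mu$ nor $\log|\det T|+\sum_ih(b_i)$. We use this freedom to arrange that
\begin{equation}
h(b_i)\leq0\,,\qquad |a_i^\mu|\leq\exp h(a_i^\mu\cdot Y_i)\quad\text{whenever }a_i^\mu\neq0\,,
\label{eq:normal}
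\end{equation}
where $Y_i$ has density $b_i$. For $s=1$ we simply rescale so that $h(b_i)=0$. The general case is done in appendix \ref{app:nodes}.

The \emph{cost} of an edge is the sum of its four $\tau_\mu$. Let $\omega_j$ be the smallest cost of an edge at $j$. Call the row $j$ \emph{good} if $\omega_j\leq d^{-1/4}$ and \emph{bad} otherwise, and let $\beta$ be the number of bad rows. Since $\Gamma$ is $d$-regular,
\begin{equation}
\sum_j\omega_j\leq\frac2d\sum_\mu\tau_\mu\,,\qquad\beta\leq d^{1/4}\sum_j\omega_j\,.
\label{eq:cost}
\end{equation}

\begin{lemma}
\label{lem:rows}
The rows of $A=GT$ satisfy $|\bm A_j|\leq18e^{\omega_j}$. Each good row can be written as $\bm A_j=\bm B_j+\bm R_j$, with $\|\bm B_j\|_1\leq C\sqrt s$ and $|\bm R_j|^2\leq C/\lambda$.
\end{lemma}

\begin{proof}
All the $b_\mu$ have the same mean, which therefore satisfies every inequality. The inequalities come in opposite pairs, so each has mean slack $r\leq2$.

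Apply Lemma \ref{lem:one} to $W_i=a_i^\mu\cdot y_i$, $i\in\partial\mu$, with $\bm y$ drawn from $b_\mu$. By data processing $\tau\leq\tau_\mu$, and by \eqref{eq:normal} we have $|a_i^\mu|\leq w_i$. Part (a) gives $|\bm a^\mu|\leq9e^{\tau_\mu}$. If $\tau_\mu\leq d^{-1/4}$, part (b) applies. The nodes with $w_i>1/\lambda$ then carry a part of $\bm a^\mu$ of $\ell_1$ norm at most $C\sqrt s$, and the remaining part has squared Euclidean norm at most $C/\lambda$.

Finally, take the cheapest edge at $j$ and its two inequalities in which $\bm g_j$ has a plus sign. The sum of their vectors $\bm a^\mu$ equals $\bm A_j$ times $2\cos\varphi$ or $2\sin\varphi$. Both factors are at least $1$.
\end{proof}

\subsection{The construction}
The idea is to impose the inequalities \eqref{eq:edge} in two orthonormal bases such that no vector is sparse in both. The parts $\bm B_j$ then cannot account for the columns of $T$.

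Given $N\geq2$ and $1\leq s\leq N$, put
\[
n=\min\{N,\lceil s\lambda\rceil\}\,,\qquad\Lambda=\min\{\lambda,N/s\}\,,
\]
so that $n\geq s\Lambda$. Divide the coordinates of $\bm x$ into \emph{blocks} with sizes in $[n,2n)$. Let $U$ be block diagonal, acting on a block of size $m$ as the Kashin matrix $U_m$ of (A3). We take
\[
G=\begin{pmatrix}I\\U\end{pmatrix}.
\]
Let $\Gamma$ be any $d$-regular multigraph without self-loops and with no edge between the two halves of $G$. For instance, use $d/2$ copies of a cycle on each half or, if $d<N$, a random regular graph.

All the normals in \eqref{eq:edge} are now unit vectors. Choosing the angles one at a time, and avoiding finitely many values at each step, we make them distinct. The point $\bm x=\bm\xi^\mu$ then saturates inequality $\mu$ and satisfies all the others strictly. So $\cP$ has exactly $4dN$ facets, and $V\geq1$ by \eqref{eq:truevol}. For $s=1$, each inequality involves at most $4n\leq\log d$ variables, and each variable enters at most $4d(1+2n)\leq d\log d$ inequalities.

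\subsection{The Bethe volume in arbitrary coordinates}
\begin{theorem}
\label{thm:vol}
Let $N\geq2$, let $1\leq s\leq N$, and let $d\geq d_0$ be even. The polytope just constructed has $4dN$ facets and $V\geq1$. For every invertible $T$, every partition into nodes of at most $s$ coordinates and every family of beliefs,
\begin{equation}
\log|\det T|+\sum_ih(b_i)-\frac1{\sqrt d}\sum_\mu\tau_\mu\leq N\log\frac{C}{\sqrt{\min\{\log d,N/s\}}}\,.
\label{eq:thmvol}
\end{equation}
In particular, for $s=1$ we have $V_B(T)\leq\big(C/\sqrt{\min\{\log d,N\}}\big)^N\,V$ for every $T$.
\end{theorem}

\begin{proof}
A block of size $m$ owns $2m$ rows of $G$. Call it \emph{spoiled} if more than $\kappa^2m/8$ of them are bad, with $\kappa$ as in (A3). Let $\Pi$ be the coordinate projection onto the unspoiled blocks. The total size $\rho$ of the spoiled blocks satisfies
\begin{equation}
\rho\leq8\beta/\kappa^2\,.
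\label{eq:rho}
\end{equation}
Let $\bm v$ be supported on an unspoiled block of size $m$. Since $|G\bm v|^2=2|\bm v|^2$, the Cauchy--Schwarz inequality shows that the bad rows contribute at most $\frac\kappa2\sqrt m\,|\bm v|$ to $\|G\bm v\|_1$. By (A3),
\[
\sum_{j\text{ good}}|\bm g_j\cdot\bm v|\geq\frac\kappa2\sqrt m\,|\bm v|\,.
\]
Apply this to the restrictions of the $p$-th column $\bm t_p$ of $T$ to the unspoiled blocks, using $\bm g_j\cdot\bm t_p=B_{jp}+R_{jp}$. Taking the Euclidean norm over the blocks gives
\[
\frac\kappa2|\Pi\bm t_p|\leq\frac1{\sqrt n}\sum_{j\text{ good}}|B_{jp}|+\Big(2\sum_{j\text{ good}}R_{jp}^2\Big)^{1/2}.
\]
We sum over $p$ and use Lemma \ref{lem:rows}, with Cauchy--Schwarz for the second term:
\begin{equation}
\sum_{p=1}^N|\Pi\bm t_p|\leq CN\Big(\sqrt{s/n}+\frac1{\sqrt\lambda}\Big)\leq\frac{CN}{\sqrt\Lambda}\,.
\label{eq:columns}
\end{equation}

The rows of $T$ are $\bm A_1,\ldots,\bm A_N$. Multiply row $j$ by $\sqrt\Lambda$ if its block is unspoiled, and by $e^{-\omega_j}$ otherwise. By \eqref{eq:columns} and the bound $|\bm A_j|\leq18e^{\omega_j}$, the lengths of the columns of the new matrix add up to at most $CN+18N$. By Hadamard's inequality and the inequality of the means, its determinant is at most $C^N$ in absolute value. Therefore
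\[
\log|\det T|\leq N\log\frac C{\sqrt\Lambda}+\frac\rho2\log\Lambda+\sum_j\omega_j\,.
\]
By \eqref{eq:cost} and \eqref{eq:rho}, the last two terms add up to at most $\frac2d(1+Cd^{1/4}\log\lambda)\sum_\mu\tau_\mu$. This is at most $d^{-1/2}\sum_\mu\tau_\mu$ if $d_0$ is large enough. Since $h(b_i)\leq0$, we obtain \eqref{eq:thmvol}.
\end{proof}

The small coefficient of $\sum_\mu\tau_\mu$ in \eqref{eq:thmvol} also covers merged factors. Suppose that the inequalities are grouped into factor nodes of at most $\sqrt d$ inequalities. Each group has one belief, supported where all its inequalities hold, and its relative entropy is subtracted once. Assigning that belief to every member of the group shows that the resulting Bethe entropy is still bounded by the right-hand side of \eqref{eq:thmvol}.

\section{Single-site marginals}
\label{sect:marg}
The algorithm of \cite{FMP} returns marginals, and a wrong volume does not by itself make them wrong. Let $\sigma_i$ be the true standard deviation of $y_i$, that is, the one under the uniform measure on $T^{-1}\cP$.

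\begin{theorem}
\label{thm:marg}
For each $\delta\in(0,1)$ there are $c_\delta,C_\delta,d_\delta>0$ with the following property. Take the polytope of Theorem \ref{thm:vol} with $s=1$, $d\geq d_\delta$ and $N\geq\log d$, and let $T$ be any invertible matrix. Consider beliefs that either (i) come from a log-concave solution of \eqref{eq:cavity}, or (ii) satisfy $S\geq-\sqrt d\,N$. Then at least $(1-\delta)N$ coordinates satisfy
\begin{equation}
\sigma_i\geq c_\delta\sqrt{\log d}\ e^{h(b_i)}\,.
\label{eq:narrow}
\end{equation}
In case (i), for these coordinates, $\sigma_i$ is at least $c_\delta\sqrt{\log d}$ times the standard deviation of $b_i$, and the total variation distance between $b_i$ and the true marginal is at least $1-C_\delta(\log d)^{-1/3}$.
\end{theorem}

\begin{proof}
\emph{Step 1: $\beta\leq Cd^{-1/4}N$.} In case (ii), Theorem \ref{thm:vol} gives $(1-d^{-1/2})\sum_\mu\tau_\mu\leq CN-S$, and the claim follows from \eqref{eq:cost}.

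In case (i) we use a virial inequality. An inequality that involves only one $y_i$ has $\tau_\mu=0$. Let $\mathcal M$ be the set of the other inequalities. For $\mu\in\mathcal M$, let $p_\mu$ be the density of $\sum_{i\in\partial\mu}a_i^\mu Y_i$, where the $Y_i$ are independent with densities $P_i^{(\mu)}$. Let $p_{\mu\setminus i}$ be the density of the same sum without its $i$-th term. These densities are bounded, and $p_\mu$ is continuous. Put $f_\mu=p_\mu(1)/z_\mu$, which plays the role of the pressure on facet $\mu$. We claim that
\begin{equation}
\sum_{\mu\in\mathcal M}f_\mu\leq N\,.
\label{eq:virial}
\end{equation}

Indeed, $b_i=u_i\bm 1_{J_i}$, where $J_i$ is a bounded interval containing $0$ and $u_i\propto\prod_{\mu\in\partial i\cap\mathcal M}m_\mu^{(i)}$ is Lipschitz. Since $\int_{J_i}(yu_i)'\,dy\geq0$, we have $-\int_{J_i}yu_i'\,dy\leq1$. By the product rule and the identity $b_i=P_i^{(\mu)}m_\mu^{(i)}/z_\mu$, this says that
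\[
\sum_{\mu\in\partial i\cap\mathcal M}\frac1{z_\mu}\int a_i^\mu y\,P_i^{(\mu)}(y)\,p_{\mu\setminus i}(1-a_i^\mu y)\,dy\leq1\,.
\]
On the other hand,
\[
\sum_{i\in\partial\mu}\int a_i^\mu y\,P_i^{(\mu)}(y)\,p_{\mu\setminus i}(t-a_i^\mu y)\,dy=t\,p_\mu(t)\qquad\text{for all }t\,,
\]
because both sides are continuous and have the same integral against every test function. Summing the previous inequality over $i$ and setting $t=1$ proves \eqref{eq:virial}.

Next we show that $\tau_\mu\leq4f_\mu$ whenever $f_\mu\leq1/(8e)$. The function $\psi(t)=p_\mu(1-t)/z_\mu$ is log-concave, and $\psi(0)=f_\mu$. On $t\geq0$ it is the density of the slack under $b_\mu$, whose mean is at most $2$. So $\psi\geq1/8$ somewhere in $(0,4]$, and log-concavity gives $\psi(t)\leq f_\mu e^{t/4}$ for $t<0$. Hence $1/z_\mu=\int_\R\psi\leq1+4f_\mu$. Among product measures $\pi$, the quantity $\KL(b_\mu\|\pi)$ is smallest for $\pi=\bigotimes_ib_i$. Comparing with the product in \eqref{eq:beliefs} gives $\tau_\mu\leq-\log z_\mu\leq4f_\mu$.

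By \eqref{eq:virial}, at most $16d^{1/4}N$ inequalities have $\tau_\mu>d^{-1/4}/4$. Each of the $d$ edges at a bad row carries one of them. So $\beta\leq32d^{-3/4}N$.

\emph{Step 2: the polytope is wide in most directions.} Let $\Sigma$ be the covariance matrix of the uniform measure on $\cP$. Gaussians maximise entropy at fixed covariance and $V\geq1$, so $\log\det\Sigma\geq-N\log(2\pi e)\geq-3N$. Also ${\rm tr}\,\Sigma\leq4N$, by \eqref{eq:truevol}. Put $\varepsilon=e^{-28/\delta}$, and let $q$ be the number of eigenvalues of $\Sigma$ below $\varepsilon^2$. Then $-3N\leq2q\log\varepsilon+4N$, so $q\leq\delta N/8$.

Let $\Pi'$ be the orthogonal projection onto the other eigenspaces, and let $\bm t_i^*$ be the rows of $T^{-1}$. Since $y_i=\bm t_i^*\cdot\bm x$, we have $\sigma_i\geq\varepsilon|\Pi'\bm t_i^*|$.

\emph{Step 3: comparison.} Rescale so that $h(b_i)=0$, which does not affect \eqref{eq:narrow}. By Step 1 and \eqref{eq:rho}, $\rho\leq\delta N/8$ if $d_\delta$ is large. By \eqref{eq:columns}, all but at most $\delta N/2$ indices satisfy $|\Pi\bm t_i|\leq\zeta$, where $\zeta=C/(\delta\sqrt\lambda)$. Let $\mathcal I$ be the set of those among them with $\sigma_i\leq\varepsilon/(2\zeta)$.

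Consider the matrix with entries $\Pi'\bm t_p^*\cdot\Pi\bm t_i$, for $p,i\in\mathcal I$. It differs from the identity by a matrix of rank at most ${\rm rank}(I-\Pi'\Pi)\leq q+\rho$. So at least $|\mathcal I|-q-\rho$ of its singular values are at least $1$. It is also a product of two matrices with Frobenius norms at most $\sqrt{|\mathcal I|}/(2\zeta)$ and $\sqrt{|\mathcal I|}\,\zeta$. So the sum of its singular values is at most $|\mathcal I|/2$. Hence $|\mathcal I|\leq2(q+\rho)\leq\delta N/2$, which proves \eqref{eq:narrow}.

In case (i), both $b_i$ and the true marginal are log-concave. By (A6), the standard deviation of $b_i$ is at most $e^{h(b_i)}=1$, and the true density is at most $1/\sigma_i$. Consider the interval of half-length $(\log d)^{1/6}$ around the mean of $b_i$. Its mass under $b_i$ is at least $1-(\log d)^{-1/3}$, while its true mass is at most $2c_\delta^{-1}(\log d)^{-1/3}$.
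\end{proof}

\section{John's position attains the bound}
\label{sect:john}
The two bounds on the true volume in the next proof are classical \cite{BallRI,CP,Gluskin}. We show that the Bethe volume obeys bounds of the same order.

\begin{theorem}
\label{thm:john}
Let $\cP\subset\R^N$ be any polytope given by $M$ inequalities, and let $L=\min\{N,\log(4M/N)\}$. If the ellipsoid of largest volume inside $T^{-1}\cP$ is a ball, then
\[
(9\sqrt L)^{-N}\leq V_B(T)/V\leq(9\sqrt L)^N\,.
\]
\end{theorem}

\begin{proof}
We may assume that $T=I$, that the ball is the unit ball, and that $|\bm\xi^\mu|=1$, so that $\gamma^\mu\geq1$. As $2e^{3/2}<9$, it is enough to show that $V^{1/N}$ and $V_B^{1/N}$ both lie in $[1/(2\sqrt L),e^{3/2}]$.

\emph{Upper bounds.} Let $c_\mu$ be the weights of (A2). Applying (A1) with all functions equal to $e^{t-1}\Theta(1-t)$ gives $V\leq e^N$. For any beliefs, the mean slacks satisfy $\sum_\mu c_\mu r_\mu=\sum_\mu c_\mu=N$, so $\sum_\mu c_\mu\log r_\mu\leq0$. By concavity of the logarithm and Lemma \ref{lem:one}(a),
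\[
\sum_ih(b_i)=\sum_\mu c_\mu\sum_i(\xi_i^\mu)^2h(b_i)\leq\sum_\mu\frac{c_\mu}2\log\sum_i(\xi_i^\mu)^2e^{2h(b_i)}\leq\sum_\mu c_\mu\Big(\frac32+\log r_\mu+\tau_\mu\Big)\,.
\]
Since $c_\mu\leq1$, we get $S\leq3N/2$.

\emph{Lower bounds.} The cube $[-N^{-1/2},N^{-1/2}]^N$ lies in $\cP$, and its uniform measure gives beliefs with all $\tau_\mu=0$. So $V$ and $V_B$ are at least $(2/\sqrt N)^N$.

Now put $\sigma=(2\log(4M/N))^{-1/2}$ and let each $b_i$ be uniform on $[-\sigma,\sigma]$. To define $b_\mu$, draw the moduli $|y_i|$ independently and uniformly from $[0,\sigma]$. Then choose the signs uniformly among those for which $|\bm\xi^\mu\cdot\bm y|\leq1$. By Hoeffding's inequality, the fraction of signs excluded is at most $2e^{-1/(2\sigma^2)}=N/(2M)$. The measure $b_\mu$ is invariant under $\bm y\to-\bm y$, so its marginals are exactly the $b_i$. Moreover $\tau_\mu\leq-\log(1-N/(2M))\leq N/M$. Hence $V_B\geq(2\sigma/e)^N$.

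By (A5), the centred Gaussian measure of covariance $\sigma^2I$ gives $\cP$ a mass of at least $(1-N/(2M))^M\geq e^{-N}$. Hence also $V\geq(\sqrt{2\pi}\,\sigma/e)^N\geq(2\sigma/e)^N$. Finally, $2\sigma/e\geq1/(2\sqrt{\log(4M/N)})$.
\end{proof}

This proves the upper bound in \eqref{eq:main}. For the lower bound, let $d$ be the largest even integer not exceeding $M/(4N)$. If $d\geq d_0$, apply Theorem \ref{thm:vol} with $s=1$. Otherwise $L$ is bounded and there is nothing to prove.

The order of the factor in Theorem \ref{thm:marg} is also optimal, in the following sense. Rotate John's position so that the covariance matrix is diagonal. The slicing theorem \cite{KL} states that $\det\Sigma\leq C^NV^2$ for every convex body, so $\prod_i\sigma_i\leq C^NV$ in these coordinates. For any beliefs with $S\geq\log V_B-N$, Theorem \ref{thm:john} then shows that the geometric mean of the ratios $\sigma_ie^{-h(b_i)}$ is at most $C\sqrt L$.

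\section{Adding auxiliary variables}
\label{sect:aux}
Faced with the example of section \ref{sect:vol}, one might keep both $\bm x$ and $U\bm x$ as variables and tie them together by equalities. We now give an example that resists every choice of $O(N)$ such variables.

A \emph{presentation} of \eqref{eq:ineq} with $N'$ variables consists of three things:
\begin{enumerate}
\item an $N'\times N$ matrix $Q$ of rank $N$, which defines $\bm y=Q\bm x$;
\item an $(N'-N)\times N'$ matrix $E$, with rows $\bm\eta^\alpha$, whose kernel is the range of $Q$;
\item vectors $\bm a^\mu\in\R^{N'}$ with $Q^{\sf T}\bm a^\mu=\bm\xi^\mu$.
\end{enumerate}
For any presentation,
\[
V=\mathcal J\int d\bm y\prod_\alpha\delta(\bm\eta^\alpha\cdot\bm y)\prod_\mu\Theta(\gamma^\mu-\bm a^\mu\cdot\bm y)\,,\qquad\mathcal J=\left(\frac{\det EE^{\sf T}}{\det Q^{\sf T}Q}\right)^{1/2}.
\]
Besides the $b_i$ and $b_\mu$, there is now a belief for each equality $\alpha$. It is a probability density with respect to $\delta(\bm\eta^\alpha\cdot\bm y)\prod_{i\in\partial\alpha}dy_i$, with marginals $b_i$. If $h_\alpha$ is its entropy with respect to that measure, the Bethe entropy is
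\[
S=\log\mathcal J+\sum_ih(b_i)-\sum_\mu\tau_\mu+\sum_\alpha\Big(h_\alpha-\sum_{i\in\partial\alpha}h(b_i)\Big)\,.
\]
For $N'=N$ this is \eqref{eq:bethe} with $T=Q^{-1}$.

\begin{theorem}
\label{thm:aux}
For each integer $K\geq1$ there are $C_K$ and $N_K$ with the following property. If $N\geq N_K$ and $d$ is even with $d_0\leq d\leq N$, there is a polytope in $\R^N$ with $2(K+5)dN$ facets such that
\[
e^S\leq\big(C_K/\sqrt{\log d}\big)^N\,V
\]
for every presentation with at most $KN$ variables and every family of beliefs.
\end{theorem}

\begin{proof}
We replace Kashin's theorem by a counting argument, in the spirit of matrix rigidity \cite{Valiant}. Singular values are denoted $s_1\geq s_2\geq\cdots$, and $C_K$ may change from line to line.

\emph{Step 1: the polytope.} Let $k=K+5$, and let $G$ be a $kN\times N$ matrix of independent centred Gaussians of variance $1/N$. Use \eqref{eq:edge} with a simple $d$-regular graph and all angles equal to $\pi/4$. By (A7), with probability tending to one, the singular values of $G$ lie in $[1,2\sqrt k]$. Then $V\geq(2k)^{-N/2}$ by \eqref{eq:truevol}. Also with probability tending to one, $\bm g_j\cdot\bm g_l=\delta_{jl}+o(1)$ uniformly in $j,l$. The normals then have length $1+o(1)$ and mutual scalar products at most $\frac12+o(1)$, so each defines a facet.

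Consider the $kN\times KN$ matrices $B$ with entries in $\lambda^{-1}\mathbb Z$ whose rows have $\ell_1$ norm at most the constant of Lemma \ref{lem:rows}. Let $\mathcal F$ be the family of subspaces of $\R^{kN}$ spanned by the columns of such a $B$ together with at most $N$ coordinate vectors. Since $\lambda\leq\log N$,
\[
|\mathcal F|\leq2^{kN}(2KN+1)^{C\lambda kN}\leq\exp(C_KN\log^2N)\,.
\]
For $F\in\mathcal F$, let $\Pi_F$ be the orthogonal projection onto $F^\perp$. This space has dimension at least $4N$, so (A7) gives $s_N(\Pi_FG)\geq1/2$ with probability at least $1/2$.

Put $q=\lceil N/\log N\rceil$. A matrix with $s_{N-q}<1/4$ is at Frobenius distance at least $\sqrt q/4$ from every matrix with $s_N\geq1/2$. By Gaussian concentration, $s_{N-q}(\Pi_FG)<1/4$ has probability at most $e^{-Nq/32}$. For large $N$, a union bound lets us fix $G$ with the properties above and with
\begin{equation}
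s_{N-q}(\Pi_FG)\geq\tfrac14\qquad\text{for all }F\in\mathcal F\,.
\label{eq:rigid}
\end{equation}

\emph{Step 2: the equalities.} Fix a presentation and beliefs. Rescaling the $y_i$ leaves $S$ unchanged, so assume $h(b_i)=0$. Each equality involves at least two variables, because the $b_i$ are densities. Gibbs' inequality and \eqref{eq:hyperplane}, with $\bm\theta=\bm\eta^\alpha/|\bm\eta^\alpha|$, give $h_\alpha\leq\frac12-\log|\bm\eta^\alpha|$. By Hadamard's inequality for $EE^{\sf T}$,
\begin{equation}
S\leq\frac{KN}2-\sum_{i=1}^N\log s_i(Q)-\sum_\mu\tau_\mu\,.
\label{eq:Saux}
\end{equation}
The vector of means of the $b_i$ satisfies all the equalities and inequalities. It is therefore of the form $Q\bm x$ with $\bm x\in\cP$, and the mean slacks are at most $2$. Define $\bm A_j\in\R^{N'}$ from the cheapest edge at $j$, as in the last paragraph of the proof of Lemma \ref{lem:rows}. Then $G=AQ$, and that proof gives the conclusions of the lemma with $s=1$.

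For good rows, round the entries of $\bm B_j$ towards zero to multiples of $1/\lambda$. The error has squared norm at most $\|\bm B_j\|_1/\lambda$, and we absorb it into $\bm R_j$. For bad rows put $\bm B_j=\bm R_j=0$.

\emph{Step 3: the singular values of $Q$.} Restrict $G=AQ$ to the span of the last $p$ right singular vectors of $Q$. Since $s_N(G)\geq1$, the inequalities of Horn and Hadamard give
\begin{equation}
\prod_{i>N-p}s_i(Q)\geq\prod_{i\leq p}s_i(A)^{-1}\geq\det(I+AA^{\sf T})^{-1/2}\geq19^{-kN}e^{-\sum_j\omega_j}\,.
\label{eq:bottom}
\end{equation}
If $\beta>N$, use this with $p=N$. By \eqref{eq:Saux} and \eqref{eq:cost},
\[
S\leq C_KN-(d/2-1)\sum_j\omega_j\leq C_KN-\tfrac14d^{3/4}N\,,
\]
which is more than we need.

If $\beta\leq N$, let $F\in\mathcal F$ be spanned by the columns of $B$ and the coordinate vectors of the bad rows. Then $\Pi_FG=\Pi_FRQ$. The squared Frobenius norm of $R$ is at most $C_KN/\lambda$. So \eqref{eq:rigid} and Horn's inequality give
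\[
4^{-(N-q)}\leq\prod_{i\leq N-q}s_i(R)\,s_i(Q)\leq\Big(\frac{C_K}{\sqrt\lambda}\Big)^{N-q}\prod_{i\leq N-q}s_i(Q)\,.
\]
Insert this and \eqref{eq:bottom}, with $p=q$, into \eqref{eq:Saux}. As $q\log\lambda\leq2N$ and $\sum_j\omega_j\leq\sum_\mu\tau_\mu$, we obtain $S\leq C_KN-\frac N2\log\lambda$. Together with $V\geq(2k)^{-N/2}$, this proves the theorem.
\end{proof}

\section{Conclusions}
\label{sect:con}
A linear change of variables always brings the Bethe volume within a factor $(9\sqrt L)^N$ of the truth, and in the worst case only the constant $9$ can be improved. The obstruction lies in the Bethe approximation itself, so representing the messages more faithfully does not remove it.

These are worst-case results. Our examples have short loops, and they say nothing against the cavity method on locally tree-like ensembles. The constants are large, so the lower bounds describe the growth with $M/N$ and give no numerical information at small ratios. Theorem \ref{thm:john} concerns the supremum of the Bethe entropy: we have not proved that the iteration of \eqref{eq:cavity} converges, or that it reaches this supremum.

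Two questions remain. The first is to find the smallest ratio $M/N$ at which an exponential error can be forced in all coordinates. The second is whether the dense example of Theorem \ref{thm:aux} can be replaced by a diluted one.

\appendix
\section{Normalising the nodes}
\label{app:nodes}
We prove that \eqref{eq:normal} can be arranged. Fix a node and let $Y$ have density $b_i$. The non-zero vectors $a=a_i^\mu$ span the space of the node, because $\cP$ is bounded. The numbers $w_a=\exp h(a\cdot Y)$ are positive and finite, because $Y$ is bounded and has finite entropy.

Among the positive definite matrices $H$ with $a^{\sf T}Ha\leq w_a^2$ for all $a$, choose one of largest determinant. The Lagrange conditions give $H^{-1}=\sum_a\nu_a\,aa^{\sf T}$, where $\nu_a\geq0$ vanishes unless $a^{\sf T}Ha=w_a^2$. Replace $Y$ by $H^{-1/2}Y$ and each $a$ by $H^{1/2}a$. Now $|a|\leq w_a$ for all $a$, and $\sum_a\nu_a\,aa^{\sf T}=I$. If $\nu_a>0$, then $a\cdot Y/|a|$ has entropy zero. The entropic form of (A1) gives $h(Y)\leq0$.

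\section{Results quoted from the literature}
\label{app:tools}
\begin{enumerate}
\item[(A1)] \emph{Brascamp--Lieb inequality in Ball's form} \cite{BallCube,BallRI}. If unit vectors $\bm u_j$ and weights $c_j>0$ satisfy $\sum_jc_j\bm u_j\bm u_j^{\sf T}=I$, then $\int\prod_jf_j(\bm u_j\cdot\bm x)^{c_j}d\bm x\leq\prod_j(\int f_j)^{c_j}$ for all integrable $f_j\geq0$. Together with Gibbs' inequality, $h(Y)\leq\log\int\Phi-\E\log\Phi(Y)$, it gives $h(Y)\leq\sum_jc_jh(\bm u_j\cdot Y)$.

\item[(A2)] \emph{John's theorem} (see \cite{BallRI}). Let $|\bm\xi^\mu|=1$, and let the unit ball be the ellipsoid of largest volume in $\cP$. There are $c_\mu\geq0$, vanishing unless $\gamma^\mu=1$, with $\sum_\mu c_\mu\bm\xi^\mu=0$ and $\sum_\mu c_\mu\bm\xi^\mu(\bm\xi^\mu)^{\sf T}=I$. In particular $c_\mu\leq1$ and $\sum_\mu c_\mu=N$.

\item[(A3)] \emph{Kashin's theorem} \cite{Kashin,Szarek}. There is $\kappa>0$ such that for every $m$ some orthogonal matrix $U_m$ satisfies $\|\bm v\|_1+\|U_m\bm v\|_1\geq\kappa\sqrt m\,|\bm v|$ for all $\bm v\in\R^m$.

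\item[(A4)] \emph{Vaaler's theorem} \cite{Vaaler}. Every section of $[-\frac12,\frac12]^m$ by a linear subspace has volume at least $1$ in that subspace.

\item[(A5)] \emph{\v Sid\'ak's lemma} \cite{Sidak}. For a centred Gaussian measure, the mass of an intersection of origin-symmetric slabs is at least the product of their masses.

\item[(A6)] \emph{Log-concave densities} (see \cite{LV}). Log-concavity is preserved by products, marginals and convolutions, and a log-concave density on $\R$ has a log-concave distribution function. If its standard deviation is $\sigma$, it is bounded by $1/\sigma$, so its entropy is at least $\log\sigma$.

\item[(A7)] \emph{Gaussian matrices and singular values} \cite{DS,HJ}. Let $G$ be $m\times N$, $m\geq N$, with independent centred Gaussian entries of variance $1/N$. With probability at least $1-2e^{-Nt^2/2}$, all its singular values lie within $1+t$ of $\sqrt{m/N}$. If a set of matrices has probability at least $1/2$, then $G$ is at Frobenius distance at least $t$ from it with probability at most $e^{-Nt^2/2}$. For any matrices of compatible sizes, $\prod_{i\leq p}s_i(XY)\leq\prod_{i\leq p}s_i(X)s_i(Y)$ (Horn) and $\sum_i(s_i(X)-s_i(Y))^2\leq\|X-Y\|_{\rm F}^2$ (Mirsky).
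\end{enumerate}

\end{document}
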